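# Page Codes: A Staircase Law for the Memory Cost of Pruning SSD Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

SSD-resident vector search keeps a short code of every vector in DRAM to decide which pages to read. However, this decision does not require knowing which member of a page is close to the query. In this paper, we ask how much memory is needed when a page is encoded as a whole. Consider $B$ random unit vectors in $D$ dimensions and a query with correlation $\beta$ to one of them. Separate codes need $\Omega(\log B)$ bits per vector to detect such a page. We show that a joint code needs only a constant number when $D^{p-1}\ll B\ll D^p$, and we determine the constant exactly for every recall $r$ and false-read rate $\delta$. The cost is a staircase in the page size: for $B=D^a$ and small $\delta$, it is asymptotic to $r\beta^{-2\lceil a\rceil}\log_2(1/\delta)$ bits per vector. The lower bound holds for all encoders and decoders. Estimating the largest inner product on the page to within $\epsilon$, for an arbitrary query, obeys a second staircase whose steps occur only at odd exponents. For odd $k$ and $k-2<a<k$, it costs $\epsilon^{-2k}$ bits per vector up to a factor $O(\log(1/\epsilon))$.

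## 1 Introduction

When a vector collection lives on SSD, an in-memory summary must rule out most of it before any read is issued. In RaBitQ-SSD, Xu et al. [1] use a prefix of each vector's RaBitQ code [2] for this purpose. Each prefix gives a probabilistic lower bound on one distance. Their pipeline then reduces these bounds to one number per page, the minimum over its members, and uses that number to schedule or drop the read.

This suggests a question. If the read decision depends on one number per page, does DRAM need one code per vector? The identity of the close member can be recovered after the read, so a summary of the page need not determine it.

Memory vectors [3] give a partial answer. The sum of a group of vectors detects a query correlated with any member, provided that the group is smaller than the dimension. Distance-sensitive Bloom filters [4] address larger groups by hashing. For exact membership, the optimal filter size is known and does not depend on the group size [5, 6]. These results do not determine the optimal size for correlated queries.

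In this paper, we determine it for random pages of polynomial size. The cost per vector is flat between consecutive powers of the dimension and rises at each power (Table 1).

**Table 1.** Bits per vector for a page of $B=D^a$ vectors as $D\to\infty$. The middle column is asymptotically exact as $\delta\to0$. The last is tight up to $O(\log(1/\epsilon))$.

| Page size | Deciding whether to read | Estimating the page score |
|---|---|---|
| $0<a<1$ | $r\beta^{-2}\log_2(1/\delta)$ | $\epsilon^{-2}$ |
| $1<a<2$ | $r\beta^{-4}\log_2(1/\delta)$ | $\epsilon^{-6}$ |
| $2<a<3$ | $r\beta^{-6}\log_2(1/\delta)$ | $\epsilon^{-6}$ |
| $3<a<4$ | $r\beta^{-8}\log_2(1/\delta)$ | $\epsilon^{-10}$ |

Our contributions are as follows.

- We give the exact limiting size of an optimal page filter on every step, for all error rates (§3). Split-RaBitQ, applied once per page to a lifted sum, comes within a factor $\pi\ln2\approx2.18$ of it as $\delta\to0$.
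- We determine, up to a logarithmic factor, the cost of a numerical page bound that works for any given query (§4).
- We reduce arbitrary page codes to a dimension-free Gaussian model (Appendix A). Both staircase lower bounds follow from this reduction.

The results are asymptotic, with the error rates fixed while $B,D\to\infty$. A 4 KB page holds only a few records, so "page" here stands for any large unit that is fetched or skipped whole, such as an inverted list or a shard. We report no experiments.

## 2 Preliminaries

### 2.1 Pages, Queries, and Page Codes

The layout of [1] sorts each inverted list by distance to the centroid, and we idealize these distances as equal within a page. The smallest distance to the query is then determined by the *page score* $\max_i\langle o_i,q\rangle$, where $o_i$ and $q$ are the unit residuals.

Let $X_1,\dots,X_B$ be independent standard Gaussian vectors in $\mathbb R^D$. The page consists of the vectors $o_i=X_i/\|X_i\|$. For $-1<\beta<1$, a *$\beta$-query* is $q=Y/\|Y\|$ with
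$$Y=\beta X_I+\sqrt{1-\beta^2}\,Z,$$
where $I$ is an independent uniform index. Throughout, $Z$ denotes a fresh standard Gaussian of the appropriate dimension. A $0$-query is unrelated to the page.

A *page code* maps the page and some shared randomness to a binary string, and is prefix-free for each value of the randomness. Its *size* $m$ is the expected length divided by $B$. Shared randomness is free, like the rotation of RaBitQ, since one copy serves all pages. We write $M$ for the string together with the shared randomness.

A *page filter* is a page code with a rule that decides from $(M,q)$ whether to read. Let $\pi(\beta)$ be its probability of reading on a $\beta$-query. For $0<\beta<1$ and $0<\delta<r<1$, define
$$m^*=\inf\{m:\ \text{some page filter of size } m \text{ has } \pi(0)\le\delta \text{ and } \pi(\beta)\ge r\}.$$

**Notation.** The standard Gaussian measure is $\gamma$, and $T_\beta f(x)=\mathbb E f(\beta x+\sqrt{1-\beta^2}Z)$. We write $\mathrm{KL}(\mu)$ or $\mathrm{KL}(U)$ for relative entropy to $\gamma$, in nats. Its average over the conditional laws of $U$ given $V$ is $\mathrm{KL}(U\mid V)$. Binary relative entropy is $\mathrm{kl}$, and mutual information is $\mathcal I$. Since the $X_i$ are independent,
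$$\frac1B\sum_i \mathrm{KL}(X_i\mid M)\le \frac1B\,\mathcal I(X_1,\dots,X_B;M)\le m\ln2. \tag{1}$$
We use Gaussian entropy contraction and the variational bound for entropy [7]:
$$\mathrm{KL}\big(\beta U+\sqrt{1-\beta^2}Z\big)\le\beta^2\,\mathrm{KL}(U), \tag{2}$$
$$\int h\,d\mu-\mathrm{KL}(\mu)\le\ln\int e^h\,d\gamma\quad\text{for bounded } h. \tag{3}$$
By data processing, (2) also holds when each coordinate has its own correlation of absolute value at most $|\beta|$.

### 2.2 Split-RaBitQ and Its Error Bound

For a unit vector $u\in\mathbb R^\Delta$ and a uniformly random orthogonal matrix $P$, Split-RaBitQ stores the signs of the first $D_m$ coordinates of $P^{-1}u$. Let $\bar x$ consist of these signs times $\Delta^{-1/2}$, followed by zeros. Put $\bar u=P\bar x$ and $\kappa=\|P^{-1}u\|_1/\sqrt\Delta$.

**Lemma 2.1 (Prefix estimator [1]).** *There is a constant $c_1>0$ such that, for every unit vector $y$ and $0<t\le\sqrt{D_m}/3$,*
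$$\Pr\Big\{\Big|\frac{\Delta\langle\bar u,y\rangle}{D_m\kappa}-\langle u,y\rangle\Big|>\frac t{\sqrt{D_m}}\Big\}\le2e^{-c_1t^2}.$$

### 2.3 The Cost of Separate Codes

Call a filter *separate* if it encodes and tests each member on its own, and reads the page when some test passes. Comparing the page lower bound of [1] with a threshold gives such a filter.

**Proposition 2.2.** *A separate filter with $\pi(0)\le\delta$ and $\pi(\beta)\ge r$ has $m\ge\beta^{-2}\big((r-\delta)\log_2B-1\big)$.*

*Proof.* The members other than $I$ are independent of a $\beta$-query, so some of them passes with probability at most $\delta$. Hence $I$ is the only passing member with probability at least $r-\delta$. For a $0$-query, that event has probability at most $1/B$. The relative entropy between the two laws of $(I,M,Y)$ is therefore at least $(r-\delta)\ln B-\ln2$. By (1) and (2), it is at most $\beta^2m\ln2$. ∎

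## 3 Optimal Page Filters

### 3.1 The Lifted Page Code

Fix an integer $p\ge1$. The spherical harmonics of degree $p$ form a space of dimension $\Delta=(1+o(1))D^p/p!$. Let $\varphi(x)\in\mathbb R^\Delta$ list an orthonormal basis evaluated at $x$, divided by $\sqrt\Delta$. For $p=1$, we can take $\varphi(x)=x$. For a uniform unit vector $o$ and all unit vectors $x,y$,
$$\begin{gathered}\|\varphi(x)\|=1,\qquad \mathbb E\varphi(o)=0,\qquad \mathbb E\varphi(o)\varphi(o)^\top=\mathrm{Id}/\Delta,\\ \langle\varphi(x),\varphi(y)\rangle=\langle x,y\rangle^p+o(1),\end{gathered} \tag{4}$$
where the error is uniform in $x,y$. These facts follow from the addition theorem and Laplace's integral formula [8].

Our code describes one vector $G\in\mathbb R^\Delta$ per page, and the filter reads when $\langle G,\varphi(q)\rangle$ exceeds a threshold. If $B\ll\Delta$, the lifted members are nearly orthogonal. The encoder can then give their scores any desired law $\nu$ of finite relative entropy, at a cost of $\mathrm{KL}(\nu)$ nats per member. A $\beta$-query inherits a fraction $\beta^p$ of its member's score.

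### 3.2 The Exact Size

Define $z_t$ by $\Pr\{Z>z_t\}=t$. For $\rho,\delta,r\in(0,1)$, put
$$h_\delta(x)=\Pr\{\rho x+\sqrt{1-\rho^2}Z>z_\delta\},\qquad J_\rho(\delta,r)=\sup_{\theta\ge0}\big\{\theta r-\ln\mathbb E e^{\theta h_\delta(Z)}\big\}.$$
Let $R_\rho$ be the lower convex envelope of $J_\rho$ on $(0,1)^2$.

**Theorem 3.1 (Staircase law).** *Fix an integer $p\ge1$, $0<\beta<1$, and $0<\delta<r<1$. Let $B,D\to\infty$.*

*(a) If $B/D^p\to0$, then $\limsup m^*\le R_{\beta^p}(\delta,r)/\ln2$.*

*(b) If $B/D^{p-1}\to\infty$, then $\liminf m^*\ge R_{\beta^p}(\delta,r)/\ln2$.*

*In particular, $m^*\to R_{\beta^p}(\delta,r)/\ln2$ when $D^{p-1}\ll B\ll D^p$.*

Part (b) is proved in Appendix A and part (a) in Appendix B. Appendix B also shows that, for $\delta<r$,
$$\rho^{-2}\,\mathrm{kl}(r\,\|\,\delta)\le R_\rho(\delta,r)\le\tfrac12\rho^{-2}(z_\delta-z_r)^2. \tag{5}$$
For small $\delta$ the law takes a simple form, which also covers integer exponents.

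**Corollary 3.2.** *Fix $a>0$ and let $B=\lfloor D^a\rfloor$. As $\delta\to0$, both $\liminf_D m^*$ and $\limsup_D m^*$ equal*
$$(1+o(1))\,r\,\beta^{-2\lceil a\rceil}\log_2(1/\delta).$$

**Why there are steps.** Polynomials of degree below $p$ have $O(D^{p-1})$ coefficients. Once the page is much larger than that, no bounded number of them can distinguish it from the population, however they are chosen. The code must put its information into degree $p$ or higher, where query noise removes all but a fraction $\beta^{2p}$ of it. The main work is to justify this for decoders that are not polynomials.

### 3.3 A Polynomial-Time Code

The optimal code uses channel simulation and is not efficient. Split-RaBitQ gives a fixed-length alternative that runs in time polynomial in $D^p$.

**Proposition 3.3.** *Let $B\to\infty$, $B/D^p\to0$, and $\Sigma=\sum_i\varphi(o_i)$. Fix $m>\frac\pi2\beta^{-2p}(z_\delta-z_r)^2$, and store the Split-RaBitQ prefix of $\Sigma/\|\Sigma\|$ with $D_m=\lceil mB\rceil$. For large $D$, thresholding $\langle\bar u,\varphi(q)\rangle$ gives false-read rate at most $\delta$ and recall at least $r$.*

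One can set the recall of this code close to $1$, use it on a random fraction of about $r$ of the pages, and never read the rest. As $\delta\to0$, the resulting size is $\pi\ln2+o(1)$ times the optimum.

## 4 A Lower Bound from the Page Code

Ordering reads by priority requires a number for each page. Say that a page code has *accuracy $\epsilon$* if the following holds for all pages in a set of probability at least $0.99$. For every unit query, the decoder estimates the page score to within $\epsilon$ with probability at least $3/4$. The query may depend on the page, but not on the shared randomness.

Adding $\epsilon$ to the estimate gives a probabilistic lower bound on the distance to the page. The median of $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$. Let $m^*_{\rm est}$ be the infimum of the sizes of codes with accuracy $\epsilon$.

**Theorem 4.1 (Odd steps).** *Let $k$ be an odd positive integer, $\max(0,k-2)<a<k$, and $B=\lfloor D^a\rfloor$. There are constants $c,C>0$, depending only on $a$, such that for every $0<\epsilon<1/3$,*
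$$c\,\epsilon^{-2k}\le\liminf_{D\to\infty}m^*_{\rm est}\le\limsup_{D\to\infty}m^*_{\rm est}\le C\,\epsilon^{-2k}\log(1/\epsilon).$$

The proof is given in Appendices A.4 and B.4. The even steps disappear because an estimate must distinguish a positively correlated member from a negatively correlated one. For example, when $1<a<2$, detecting a correlation of $\epsilon$ with constant error rates costs $\Theta(\epsilon^{-4})$ bits per vector, whereas finding its sign costs $\Omega(\epsilon^{-6})$.

## 5 Related Work

**Group summaries and filters.** Iscen et al. [3] study essentially our pair of hypotheses. They represent a group by a sum or a pseudo-inverse vector, observe that its capacity is linear in $D$, and experiment with binarized summaries. The case $p=1$ of Proposition 3.3 is a quantized form of their construction. Gheisari et al. [9] analyze symbolwise aggregation of discrete sequences. Theorem 3.1 instead optimizes over all codes and covers groups larger than $D$.

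Distance-sensitive Bloom filters were introduced in [4], and space lower bounds are known for filters without false negatives [10, 11]. For exact membership, the optimal cost is $\mathrm{kl}(r\|\delta)$ nats per key [6], which is the left side of (5) at $\rho=1$. Indyk and Wagner [12] give nearly tight sketches that report a neighbor, at a cost per point that grows logarithmically with the number of points. Jayaram et al. [13] bound the dimension needed to express a maximum inner product as a single inner product. To our knowledge, neither staircase has been observed before.

**Polynomial lifts.** Lifting vectors before summing them is used in correlation search [14] and dense associative memory [15]. Kernel regression has a staircase with the same breakpoints $D^p$ [16], but that result concerns a particular family of methods. Our pooling step adapts the isolation of heavy coordinates in CountSketch [17].

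**Gaussian polynomials.** Decompositions of Gaussian polynomials into regular components are due to Kane [18], De and Servedio [19], and Herry, Malicet, and Poly [20]; see also Jones [21]. Lemma A.1 is a version of that idea. We prove it in a form that preserves bounded range and tracks the noise operator. Our contribution is its use, in Lemma A.2, to bound the size of arbitrary codes.

## 6 Conclusion

Encoding a random page jointly removes the $\log B$ bits per vector that separate codes spend on identifying a member. At fixed correlation and error rates, the remaining cost depends only on which powers of $D$ bracket the page size. We have not determined the exact value for fixed $\delta$ at $B=\Theta(D^p)$, or whether the logarithm in Theorem 4.1 is needed. Our lower bounds use compactness and give no rate of convergence.

## A Analysis of Arbitrary Page Codes

A *graded space* is $\mathbb R^s$ with a positive integer degree $k_j$ attached to each coordinate $j$. Its noise operator $\bar T_\beta$ is the analogue of $T_\beta$ with correlation $\beta^{k_j}$ in coordinate $j$.

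### A.1 Gaussian Coordinates for a Decoder

In the next lemma, limits in $n$ are taken along a fixed nonprincipal ultrafilter, so every bounded real sequence has a limit.

**Lemma A.1.** *Let $f_n:\mathbb R^{D_n}\to[0,1]$ be measurable and let $\eta>0$. There are a graded space $\mathbb R^s$, a continuous $\phi:\mathbb R^s\to(0,1)$, and maps $Q_n:\mathbb R^{D_n}\to\mathbb R^s$ with the following properties. Coordinate $j$ of $Q_n$ is a polynomial of degree at most $k_j$. Under $\gamma$, the law of $Q_n$ converges to the standard Gaussian. For all $|\beta|<1$,*
$$\lim_n\|T_\beta f_n-(\bar T_\beta\phi)(Q_n)\|_{L^2(\gamma)}\le\eta.$$

*Proof.* Let $\mathbf H$ be the Hilbert space of $L^2(\gamma)$-bounded sequences $(F_n)$, with inner product $\lim_n\mathbb EF_nF'_n$, modulo sequences of norm zero. Let $\mathbf H_k$ consist of the sequences in the $k$-th Hermite chaos, and let $\mathbf G$ be the closed orthogonal sum of all the $\mathbf H_k$.

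The operator $T_\beta$ acts termwise and equals $\beta^k$ on $\mathbf H_k$. It vanishes on $\mathbf G^\perp$, because its norm there is at most $|\beta|^k$ for every $k$. By hypercontractivity, a polynomial of degree at most $k$ satisfies $\|F\|_t\le(t-1)^{k/2}\|F\|_2$ for $t\ge2$. Termwise multiplication of elements of bounded degree is therefore well defined and continuous.

*Generators.* For $k\ge1$, call $F\in\mathbf H_k$ *primitive* if it is orthogonal to every product of an element of $\mathbf H_j$ and an element of $\mathbf H_{k-j}$, for $0<j<k$. Choose an orthonormal basis of the primitives of each degree, and let $\mathcal B$ be the union. The *weight* of a monomial in $\mathcal B$ is the sum of the degrees of its factors.

Monomials of weight at most $k$ span a dense subspace of $\mathbf H_0\oplus\dots\oplus\mathbf H_k$. This is clear for $k=0$. For $k\ge1$, suppose that $F$ in this sum is orthogonal to all of them. By induction, $F\in\mathbf H_k$. By induction and continuity of products, $F$ is primitive. It is also orthogonal to the chosen basis of primitives, so $F=0$.

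*Normality.* Write a primitive element as $F_n=I_k(A_n)$, the multiple Wiener integral of a symmetric tensor $A_n$. For symmetric tensors $U,V$ of orders $j$ and $k-j$,
$$\mathbb E[I_k(A_n)I_j(U)I_{k-j}(V)]=k!\,\langle A_n,U\otimes V\rangle.$$
Let $A_n^{(j)}$ be the flattening of $A_n$ to a $D_n^j\times D_n^{k-j}$ matrix. Taking for $U,V$ its top singular vectors, which can be chosen symmetric, gives $\|A_n^{(j)}\|_{\rm op}\to0$. Hence the contractions vanish:
$$\|A_n^{(j)}A_n^{(j)\top}\|_F\le\|A_n^{(j)}\|_{\rm op}\|A_n\|_F\to0\qquad(0<j<k).$$

The theorems of Nualart–Peccati [22] and Peccati–Tudor [23] state that finitely many chaos sequences, with vanishing contractions and covariance tending to the identity, converge jointly to the standard Gaussian. They apply along an ultrafilter by passing to subsequences. Thus every finite subset of $\mathcal B$ is asymptotically standard Gaussian. Hypercontractivity gives convergence of all moments.

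*The noise operator.* Let $\Omega$ carry independent standard Gaussians indexed by $\mathcal B$. By the last two steps, substituting the elements of $\mathcal B$ into polynomials extends to a unitary map $\mathcal U:L^2(\Omega)\to\mathbf G$.

Monomials of weight at most $k$ and products of Hermite polynomials of weight at most $k$ have the same span. Taking orthogonal complements, $\mathcal U$ maps the closed span of the Hermite products of weight exactly $k$ onto $\mathbf H_k$. On that span $\bar T_\beta=\beta^k$. Therefore $T_\beta\,\mathcal U=\mathcal U\,\bar T_\beta$.

*Bounded functions.* Let $\psi$ be a bounded continuous function of finitely many coordinates of $\Omega$, and let $Q_n$ represent the corresponding elements of $\mathcal B$. For every polynomial $F$, weak convergence and uniform integrability give $\lim_n\|\psi(Q_n)-F(Q_n)\|_2=\|\psi-F\|_2$. Hence $\mathcal U\psi=(\psi(Q_n))_n$.

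Let $\mathcal U\bar f$ be the projection of $(f_n)$ onto $\mathbf G$. For every such $\psi\ge0$,
$$\mathbb E\psi\bar f=\lim_n\mathbb E\psi(Q_n)f_n\in[0,\mathbb E\psi],$$
so $0\le\bar f\le1$. Choose a continuous function $\phi$ of finitely many coordinates, with values in $(0,1)$, such that $\|\phi-\bar f\|_2\le\eta$. Since $T_\beta$ vanishes on $\mathbf G^\perp$, we have $(T_\beta f_n)_n=\mathcal U\bar T_\beta\bar f$. The limit in the statement is thus $\|\bar T_\beta(\bar f-\phi)\|_2\le\eta$. ∎

### A.2 Reduction to a Dimension-Free Model

A *$p$-model* consists of a graded space, a continuous function $\phi$ on it with values in $(0,1)$, and a probability measure $\bar\mu$ of bounded density with respect to $\gamma$. We require the coordinates of degree below $p$ to be jointly standard Gaussian under $\bar\mu$. Put $\bar\pi(\beta)=\int\bar T_\beta\phi\,d\bar\mu$.

**Lemma A.2.** *Fix finitely many $\theta_j\in\mathbb R$ and $\beta_j\in(-1,1)$. Every sequence of page filters with $B/D^{p-1}\to\infty$ satisfies*
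$$\limsup\Big(\sum_j\theta_j\pi(\beta_j)-m\ln2\Big)\le\sup_{p\text{-models}}\Big(\sum_j\theta_j\bar\pi(\beta_j)-\mathrm{KL}(\bar\mu)\Big).$$

*Proof.* Let $\mu_M$ be the law of $X_I$ given $M$, and let $f_M(y)$ be the probability of reading on the query $y/\|y\|$. Then $\pi(\beta)=\mathbb E\int T_\beta f_M\,d\mu_M$. By (1) and convexity, $\mathbb E\,\mathrm{KL}(\mu_M)\le m\ln2$.

*Low-degree tests.* Let $d_n(\mu)$ be the supremum of $|\mu(S)-\gamma(S)|$ over all intersections $S$ of at most $n$ sets $\{F\le0\}$, where $F$ is a polynomial of degree below $p$. For fixed $n$, this class has VC dimension $O(D^{p-1})$.

Let $\hat\mu$ be the empirical measure of $X_1,\dots,X_B$. The expected uniform deviation of $\hat\mu$ over a class of VC dimension $V$ is $O(\sqrt{V/B})$ [24, §8.3]. Since $\mu_M=\mathbb E[\hat\mu\mid M]$, for each fixed $n$ we obtain
$$\mathbb E\,d_n(\mu_M)\le\mathbb E\,d_n(\hat\mu)\to0. \tag{6}$$

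*Fixing the message.* Let $v$ be any number below the left side of the lemma, and put $\Theta=\sum_j|\theta_j|$. The random variable
$$\int\sum_j\theta_jT_{\beta_j}f_M\,d\mu_M-\mathrm{KL}(\mu_M)$$
is at most $\Theta$. Along a subsequence, its mean exceeds $v$ by a fixed amount, so it is at least $v$ with probability bounded away from zero. By (6), for each $n$ we can choose a filter and a value of $M$ whose $\mu_n$ and $f_n$ satisfy
$$d_n(\mu_n)\le\frac1n,\qquad\int g_n\,d\mu_n-\mathrm{KL}(\mu_n)\ge v,\qquad\text{where } g_n=\sum_j\theta_jT_{\beta_j}f_n.$$

*Passing to the limit.* Apply Lemma A.1 to $(f_n)$, and put $h=\sum_j\theta_j\bar T_{\beta_j}\phi$. Let $L$ be the coordinates of degree below $p$, and define
$$w=\ln\mathbb E_\gamma[e^h\mid L],\qquad\bar\mu=e^{h-w}\gamma.$$
Both $h$ and $w$ are continuous and bounded in absolute value by $\Theta$. The pair $(\phi,\bar\mu)$ is a $p$-model, and
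$$\sum_j\theta_j\bar\pi(\beta_j)-\mathrm{KL}(\bar\mu)=\int w\,d\bar\mu=\int w\,d\gamma. \tag{7}$$
Applying (3) to $g_n-w(Q_n)$ gives
$$v\le\int w(Q_n)\,d\mu_n+\ln\int e^{g_n-w(Q_n)}d\gamma.$$

Since $d_n(\mu_n)\le1/n$, the joint distribution function of the $L$-coordinates of $Q_n$ has the same limit under $\mu_n$ as under $\gamma$. So the first term tends to $\int w\,d\gamma$. For the second term, $\lim_n\|g_n-h(Q_n)\|_2\le\Theta\eta$ and $\int e^{h-w}d\gamma=1$. Its limit is therefore at most $e^{2\Theta}\Theta\eta$. Using (7) and letting $\eta\to0$ proves the lemma. ∎

### A.3 Proof of Theorem 3.1(b)

Put $\rho=\beta^p$. Borell's inequality [25] concerns functions $f,g$ with values in $[0,1]$ and given Gaussian means. It states that $\int g\,T_\rho f\,d\gamma$ is maximized by the indicators of two nested half-spaces.

Suppose that $f$ has mean $\delta'\in(0,1)$. Taking $g=\mathbf 1\{T_\rho f>t\}$ yields $\mathbb E(T_\rho f-t)_+\le\mathbb E(h_{\delta'}(Z)-t)_+$ for every $t$. Consequently $\mathbb Ee^{\theta T_\rho f}\le\mathbb Ee^{\theta h_{\delta'}(Z)}$ for $\theta\ge0$. By (3), whenever $r'=\int T_\rho f\,d\mu\in(0,1)$,
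$$\mathrm{KL}(\mu)\ge J_\rho(\delta',r'). \tag{8}$$

Now take any $p$-model, with coordinates $L$ of degree below $p$ and $H$ of degree at least $p$. Let $S$ be the noise operator with correlation $\beta^{k_j}$ on the coordinates of $L$ and $\beta^{k_j-p}$ on those of $H$. Put $\phi_\ell=(S\phi)(\ell,\cdot)$, so that $\bar T_\beta\phi(\ell,\cdot)=T_\rho\phi_\ell$.

Let $\bar\mu_\ell$ be the law of $H$ given $L=\ell$. Put $\delta_\ell=\int\phi_\ell\,d\gamma$ and $r_\ell=\int T_\rho\phi_\ell\,d\bar\mu_\ell$. Then $\mathbb Er_L=\bar\pi(\beta)$. Because $L$ is standard Gaussian under $\bar\mu$, we also have $\mathbb E\delta_L=\bar\pi(0)$. The chain rule, (8), and Jensen's inequality give
$$\mathrm{KL}(\bar\mu)=\mathbb E\,\mathrm{KL}(\bar\mu_L)\ge\mathbb EJ_\rho(\delta_L,r_L)\ge R_\rho(\bar\pi(0),\bar\pi(\beta)). \tag{9}$$

We may assume that each filter has $\pi(0)=\delta$ and $\pi(\beta)=r$ exactly. Otherwise, replace $f_M$ by $\delta+b(f_M-\pi(0))$ with $b=(r-\delta)/(\pi(\beta)-\pi(0))\le1$. This function still takes values in $[0,1]$.

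The function $R_\rho$ is convex and finite on the open square (see B.1). It therefore has a supporting affine function $(\delta',r')\mapsto\theta_0\delta'+\theta_1r'+c_0$ at $(\delta,r)$. Apply Lemma A.2 with correlations $0$ and $\beta$. By (9), its right side is at most $-c_0$. Hence
$$\liminf m\ln2\ge\theta_0\delta+\theta_1r+c_0=R_\rho(\delta,r).\qquad∎$$

### A.4 Proof of the Lower Bound in Theorem 4.1

Put $\beta=3\epsilon$ and $p=\max(1,k-1)$, so that $B/D^{p-1}\to\infty$. In probability, the page score tends to $\beta$ on a $\beta$-query and to $0$ on a $(-\beta)$-query. Reading when the estimate exceeds $\beta/2$ gives a filter with
$$\pi(\beta)-\pi(-\beta)\ge0.48-o(1).$$

In a $p$-model, let $L,N,H$ be the coordinates of degree at most $k-2$, exactly $k-1$, and at least $k$, respectively. Some of these may be empty. Draw them from $\bar\mu$, and let $L',N',H'$ be the result of applying the graded noise with parameter $\beta$ or $-\beta$. Both $L$ and $L'$ are standard Gaussian.

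Since $k-1$ is even, the measure $\sigma=\gamma\otimes\mathrm{Law}(N')\otimes\gamma$ is the same for both signs. The relative entropy of $(L',N',H')$ with respect to $\sigma$ equals $\mathcal I(L';N')+\mathrm{KL}(H'\mid L',N')$. Conditional applications of (2) give
$$\mathcal I(L';N')\le\beta^2\,\mathcal I(L;N')\le\beta^2\,\mathrm{KL}(N'\mid L)\le\beta^{2k}\,\mathrm{KL}(N\mid L).$$
Convexity and (2) give
$$\mathrm{KL}(H'\mid L',N')\le\mathrm{KL}(H'\mid L,N)\le\beta^{2k}\,\mathrm{KL}(H\mid L,N).$$
By the chain rule, the two right sides sum to $\beta^{2k}\mathrm{KL}(\bar\mu)$. Pinsker's inequality, applied once for each sign, yields
$$\bar\pi(\beta)-\bar\pi(-\beta)\le\sqrt{2\beta^{2k}\,\mathrm{KL}(\bar\mu)}.$$
For $\theta>0$, Lemma A.2 now gives
$$0.48\,\theta-\liminf m\ln2\le\sup_{x\ge0}\big(\theta\sqrt{2\beta^{2k}x}-x\big)=\theta^2\beta^{2k}/2.$$
Taking $\theta=0.48\,\beta^{-2k}$ shows that $\liminf m\ln2\ge0.11\,(3\epsilon)^{-2k}$. ∎

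## B Analysis of the Constructions

### B.1 Proof of Theorem 3.1(a)

Put $\rho=\beta^p$ and fix any $(\delta,r)\in(0,1)^2$. The function $h_\delta$ has Gaussian mean $\delta$ and essential supremum $1$. So for some $\theta\ge0$, the law $\nu\propto e^{\theta h_\delta}\gamma$ satisfies
$$\int h_\delta\,d\nu=\max(r,\delta),\qquad\mathrm{KL}(\nu)=J_\rho(\delta,r)<\infty. \tag{10}$$
Let $w$ be the mean of $\nu$.

*The code.* Put $v_i=\varphi(o_i)$ and $\Sigma=\sum_iv_i$. For $B\le\Delta$, the $v_i$ are almost surely linearly independent, because a nonzero harmonic vanishes on a null set. Let $e_1,\dots,e_B$ be their Gram–Schmidt basis and $V$ their span. Define
$$G=w\Sigma+\sum_i(W_i-w)e_i+G^\perp,$$
where the $W_i$ have law $\nu$, the vector $G^\perp$ is standard Gaussian in $V^\perp$, and all are independent given the page.

Shifting a centered law by a vector $x$ increases its relative entropy to $\gamma$ by $\|x\|^2/2$. Since $\mathbb E\|\Sigma\|^2=B$,
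$$\mathcal I(\text{page};G)\le\mathrm{KL}(G\mid\text{page})=B\Big(\mathrm{KL}(\nu)-\frac{w^2}2\Big)+\frac{w^2B}2=B\,\mathrm{KL}(\nu).$$
By [26], a channel with mutual information $t$ bits can be simulated exactly, using shared randomness and a prefix-free message of expected length at most $t+\log_2(t+1)+5$. The decoder thus obtains $G$ from a code of size at most $J_\rho(\delta,r)/\ln2+o(1)$. It reads when $\langle G,y\rangle>z_\delta$, where $y=\varphi(q)$.

*The score.* Take a $b$-query with $b\in\{0,\beta\}$, and condition on $I$. The other members, and their lifted span $V'$, are independent of $(v_I,y)$. Write $\Pi$ for orthogonal projection. By (4), each of
$$\mathbb E\|\Pi_{V'}v_I\|^2,\qquad\mathbb E\|\Pi_{V'}y\|^2,\qquad\mathbb E\langle\Sigma-v_I,y\rangle^2$$
is at most $B/\Delta\to0$. Also $\langle v_I,y\rangle\to b^p$ in probability.

Both $e_I$ and the normalized component of $v_I$ orthogonal to $V'$ are within $o(1)$ of $v_I$ in probability. Hence, in probability,
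$$\langle\Sigma,y\rangle\to b^p,\qquad\langle e_I,y\rangle\to b^p,\qquad\|\Pi_Vy\|^2\to b^{2p}. \tag{11}$$
It follows that $\sum_{i\ne I}\langle e_i,y\rangle^2\to0$, so the centered terms with $i\ne I$ are negligible. Therefore $\langle G,y\rangle$ converges in law to $b^pW+\sqrt{1-b^{2p}}Z$, with $W\sim\nu$. Thus $\pi(0)\to\delta$ and $\pi(\beta)\to\max(r,\delta)$.

*Convexification.* Use the shared randomness to choose among finitely many such codes. For any small $\eta>0$, this gives limiting false-read rate $\delta-\eta$, limiting recall at least $r+\eta$, and limiting size at most $R_\rho(\delta-\eta,r+\eta)/\ln2+\eta$. The original constraints then hold for large $D$. A finite convex function on an open set is continuous, so we may let $\eta\to0$. ∎

### B.2 Proof of (5) and Corollary 3.2

By (10), (2), and data processing, $J_\rho(\delta,r)\ge\rho^{-2}\min_{r'\ge r}\mathrm{kl}(r'\|\delta)$. The right side is convex in $(\delta,r)$, which gives the lower bound in (5). For the upper bound, apply (3) to the law $N((z_\delta-z_r)/\rho,1)$, under which $h_\delta$ has mean $r$.

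For the corollary, put $p=\lceil a\rceil$ and $\rho=\beta^p$. The lower bound follows from Theorem 3.1(b), (5), and $\mathrm{kl}(r\|\delta)\sim r\ln(1/\delta)$.

For the upper bound, note that $B/\Delta\to\alpha$ with $\alpha\in\{0,p!\}$. Split the page into $K=\lceil\ln^2(1/\delta)\rceil$ nearly equal groups. For each group, simulate $G=w\sum_iv_i+Z$, with the sum taken over that group. As in B.1, this costs at most $w^2/2+o(1)$ nats per vector.

Given the query, the terms $\langle v_i,y\rangle$ with $i\ne I$ are independent and centered. They are bounded by $1$ and have variance $1/\Delta$. By (4) and concentration on the sphere, each exceeds any fixed positive level in absolute value with probability $e^{-\Omega(D)}$. Lindeberg's condition therefore holds.

As $D\to\infty$, the score of an unrelated group tends to $N(0,s^2)$, where $s^2=1+w^2\alpha/K$. The score of the group containing the member of a $\beta$-query tends to $N(\rho w,s^2)$.

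Fix a small $\eta>0$. Take $\rho w=(1+2\eta)\sqrt{2\ln(1/\delta)}$, and read when some score exceeds $(1+\eta)\sqrt{2\ln(1/\delta)}$. As $\delta\to0$, we have $s\to1$ and the limiting recall tends to $1$. For small $\delta$, the limiting false-read rate is at most $K\delta^{(1+\eta)^2/s^2}<\delta$.

Use this code with probability $r+\eta$. Otherwise, store nothing and never read. The limiting size is at most $(r+\eta)(1+2\eta)^2\rho^{-2}\log_2(1/\delta)$, and we let $\eta\to0$. ∎

### B.3 Proof of Proposition 3.3

Put $u=\Sigma/\|\Sigma\|$ and $G=\Delta\bar u/\sqrt{D_m}$, so that $\|G\|^2=\Delta$. The vector $P^{-1}u$ is uniform on the sphere. By the law of large numbers, in probability,
$$\langle G,u\rangle=\sqrt{\Delta/D_m}\sum_{j\le D_m}|(P^{-1}u)_j|=(1+o(1))\sqrt{2D_m/\pi}.$$
This is $o(\sqrt\Delta)$. Given the page and $\langle G,u\rangle$, the component of $G$ orthogonal to $u$ has a uniformly random direction in $u^\perp$.

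By (4), $\|\Sigma\|^2$ has mean $B$ and variance $2B(B-1)/\Delta$. Together with (11), this gives $\sqrt B\langle u,y\rangle\to b^p$ on a $b$-query, for $b\in\{0,\beta\}$. Hence $\langle G,y\rangle$ tends in law to $N(b^p\sqrt{2m/\pi},1)$. Since $\beta^p\sqrt{2m/\pi}>z_\delta-z_r$, a threshold slightly above $z_\delta$ meets both requirements. ∎

### B.4 Proof of the Upper Bound in Theorem 4.1

Use the lift of degree $k$, and put $v_i=\varphi(o_i)$, $y=\varphi(q)$, and $t_i=\langle v_i,y\rangle$. For odd $k$, the map $x\mapsto x^k$ is increasing and satisfies $|x^k-x'^k|\ge2^{1-k}|x-x'|^k$. By (4), it suffices for large $D$ to estimate $\max_it_i$ to within $\zeta=(\epsilon/2)^k$.

*Good pages.* The $v_i$ are independent unit vectors with second moment $\mathrm{Id}/\Delta$. For $\lambda\ge eB/\Delta$, the matrix Chernoff bound [27] states that
$$\Pr\Big\{\Big\|\sum_iv_iv_i^\top\Big\|_{\rm op}\ge\lambda\Big\}\le\Delta\Big(\frac{eB}{\lambda\Delta}\Big)^\lambda.$$
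For $\lambda=2k/(k-a)$, the right side is $O(D^{-k})$. Fix a page for which this norm is at most $\lambda$, and fix any query. Then $\sum_it_i^2\le\lambda$ and $\sum_{i,j}\langle v_i,v_j\rangle^2\le\lambda B$.

*Pooling.* Put $\tau=\zeta^2/(100\sqrt\lambda)$ and $K=\lceil10\lambda^2/\tau^4\rceil$. Assign the members independently and uniformly to $K$ pools, and define
$$\chi_{ib}=\mathbf 1\{i\text{ is in pool }b\}-1/K,\qquad u_b=\sum_i\chi_{ib}v_i.$$
Call $i$ *heavy* if $|t_i|>\tau$, and *light* otherwise. There are at most $\lambda/\tau^2$ heavy members. For large $B$, each of the following events fails with probability at most $1/20$.

- *No two heavy members share a pool.* The failure probability is at most $\lambda^2/(2\tau^4K)$.
- *Every pool has $|\sum_{i\text{ light}}\chi_{ib}t_i|\le\zeta/4$.* Each such sum has fourth moment at most $\lambda\tau^2/K+3\lambda^2/K^2$. The failure probability is thus at most $256\zeta^{-4}(\lambda\tau^2+3\lambda^2/K)$.
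- *Every pool has $\|u_b\|^2\le2B/K$.* This squared norm has mean at most $B/K$ and variance at most $B/K+2\lambda B/K^2\le3B/K$. The failure probability is thus at most $3K^2/B$.

Assume all three events. Centering changes the heavy members' contribution to $\langle u_b,y\rangle$ by at most $\lambda/(\tau K)\le\tau$. So $\langle u_b,y\rangle$ is within $\zeta/4+\tau$ of the heavy value in pool $b$, or of $0$ if there is none.

Let $t^*$ be the maximum of $0$ and the heavy values. Some pool has no heavy member, so $\max_b\langle u_b,y\rangle$ is within $\zeta/4+\tau$ of $t^*$. For large $B$ some member is light, so $\max_it_i$ is within $\tau$ of $t^*$. Therefore
$$\Big|\max_b\langle u_b,y\rangle-\max_it_i\Big|\le\zeta/4+2\tau\le\zeta/2.$$

*Quantization.* Encode the direction of each nonzero $u_b$ by Split-RaBitQ, with $D_m=\lceil C_0(B/K)\zeta^{-2}\ln K\rceil$. This is at most $\Delta$ for large $D$. Also store the scalar $\|u_b\|/\kappa\le B\sqrt\Delta$ to precision $1/\Delta$. This takes $O(\log D)$ bits per pool and perturbs each estimate by $o(1)$.

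For a large absolute constant $C_0$, Lemma 2.1 and a union bound show that all the values $\langle u_b,y\rangle$ are estimated to within $\zeta/2$, except with probability $1/20$. The largest estimate is then within $\zeta$ of $\max_it_i$, with overall probability at least $4/5$. The size of the code is
$$C_0\zeta^{-2}\ln K+o(1)=O\big(\epsilon^{-2k}\log(1/\epsilon)\big).\qquad∎$$
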